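# The Price of Causality: Regret-optimal optimization from gradients alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casgrain and Kratsios proposed to design optimization algorithms by minimizing their regret, the sum of the errors of the iterates and a penalty on their increments. The optimal trajectory depends on the entire objective, so an algorithm that sees only values and gradients cannot follow it. We determine the cost of this restriction for $L$-smooth convex objectives and the penalty $\|\cdot\|^2/(2\eta)$. In every dimension, the best factor within which a first-order algorithm can match the optimal regret on all objectives at once, up to a multiple of the initial error, is exactly $\sqrt2$. If the guarantee must be uniform in the dimension, the square of the best factor lies between $\max\{2,1+3\eta L\}$ and $2.3+3\eta L$. Nesterov's method is regret-optimal up to a constant on every objective, and a tuned version attains $\sqrt2$ as $\eta L\to0$. We also give a new accelerated method whose total error never exceeds that of any path from the same point plus $3L/2$ times the sum of the path's squared increments. The constant $3/2$ is optimal. All lower bounds hold for randomized algorithms.

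## 1 Introduction

Fix a starting point $x_0\in\mathbb R^d$. We wish to minimize a function $f:\mathbb R^d\to\mathbb R$ of the following kind.

**Assumption 1.** $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f_\star$.

Write $h=f-f_\star$ and $h_0=h(x_0)$. A *path* is a sequence $\boldsymbol y=(y_t)_{t\ge0}$ with $y_0=x_0$. Its total error and total movement up to time $T\in\mathbb N\cup\{\infty\}$ are
$$H_T(\boldsymbol y)=\sum_{t=1}^T h(y_t),\qquad M_T(\boldsymbol y)=\frac12\sum_{t=1}^T\|y_t-y_{t-1}\|^2 .$$
Following Casgrain and Kratsios (2021), for $\eta>0$ we define the *regret* and its optimal value by
$$\mathcal R_T(\boldsymbol y)=H_T(\boldsymbol y)+\eta^{-1}M_T(\boldsymbol y),\qquad J^T=\inf_{\boldsymbol y}\mathcal R_T(\boldsymbol y).$$
We omit $T$ when $T=\infty$. Every positive-definite quadratic penalty on the increments takes this form in a suitable inner product.

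Casgrain and Kratsios characterize the minimizing path and obtain convergence rates for it that resemble those of accelerated methods. They point out that their minimization places no restriction on the information a path may use. They also ask how their results compare with oracle lower bounds, and whether standard algorithms are regret-optimal, exactly or approximately. To answer these questions we restore the restriction.

**Definition.** An algorithm is *causal* if $x_{t+1}$ is a measurable function of $(x_s,f(x_s),\nabla f(x_s))_{s\le t}$ and a random seed. It may know $d$, $L$ and $\eta$. It is *$(\rho,C)$-competitive* if
$$\mathbb E\,\mathcal R(\boldsymbol x)\le\rho\,J+C\,h_0 \tag{1}$$
for every $x_0$ and every $f$ satisfying Assumption 1. The *price of causality* $\rho_d$ is the infimum of the $\rho$ for which such an algorithm exists on $\mathbb R^d$ for some $C$. The *dimension-free price* $\rho_\infty$ is the infimum of the $\rho$ for which a single $C$ can be achieved in all dimensions.

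A causal algorithm therefore pays for every point it queries and for the travel between them. Requirement (1) is stronger than a worst-case rate, because $J$ is the optimum for the particular objective at hand. As usual in competitive analysis, the additive term allows a start-up cost, here equal to that of waiting $C$ steps at $x_0$. By rescaling $f$, both prices depend on $L$ and $\eta$ only through
$$\kappa=\eta L .$$

### Summary of Main Contributions

Section 2 shows that $\rho_d=\sqrt2$ for every $d$ and every $\kappa$. Section 3 treats standard algorithms. Nesterov's method is within a constant factor of $J^T$ on every objective and at every horizon, and a tuned version has regret at most $(\sqrt2+O(\sqrt\kappa))J$ in all dimensions as $\kappa\to0$. Gradient descent and heavy-ball momentum with constant parameters are not competitive at all. Section 4 introduces an accelerated method that competes with moving comparators with the best possible constant, and uses it to locate $\rho_\infty^2$ within an interval of length $1.3$. Table 1 collects the results.

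### 1.1 Related Work

The benchmark $J$ is due to Casgrain and Kratsios (2021). They give a numerical scheme for imitating the optimal path, without a guarantee on its regret. We know of no earlier upper or lower bound on the competitive ratio against this benchmark. Wibisono et al. (2016) derive accelerated flows as stationary points of an action. These need not be minimizers (Zhang et al., 2021; see also Morteza and Wright, 2026). Chen et al. (2026) construct costs for which given accelerated dynamics are optimal. In our setting the cost is fixed in advance, and optimality is over all causal algorithms.

Comparison with a clairvoyant policy is standard in regret-optimal control (Goel and Hassibi, 2020) and in online optimization with switching costs. For quadratic switching costs, optimal ratios are known under strong convexity (Goel et al., 2019) and quadratic growth (He et al., 2026), and Senapati and Vaze (2023) study gradient feedback. There the objective changes with time, and the ratios diverge as its curvature tends to zero. Here it is fixed and unknown, with no lower bound on its curvature.

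For the error of the last iterate, the exact minimax method is the optimized gradient method (Drori and Teboulle, 2014; Kim and Fessler, 2016; Drori, 2017). Theorem 4 is a result of the same type for the total error against a moving comparator, a notion that goes back to Zinkevich (2003).

Our proofs use several known tools:

- the averaged lower models of Nesterov (2004), and the corrected value $f-\|\nabla f\|^2/(2L)$ from the analysis of the optimized gradient method (see d'Aspremont et al., 2021);
- weighted energy estimates in the style of Su et al. (2016) and Attouch and Peypouquet (2016);
- inexact accelerated proximal steps (Güler, 1992; Monteiro and Svaiter, 2013);
- smoothed maxima of affine functions in random directions as hard instances (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015; Diakonikolas and Guzmán, 2020).

### 1.2 Notation, Definitions and Conventions

For $\lambda>0$ let
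$$V_\lambda^T=\inf_{\boldsymbol y}\{H_T(\boldsymbol y)+\lambda M_T(\boldsymbol y)\},\qquad A=\inf_\gamma\int_0^\infty\Big(h(\gamma(s))+\tfrac12\|\dot\gamma(s)\|^2\Big)ds,$$
where $\gamma$ ranges over absolutely continuous curves starting at $x_0$. Thus $J^T=V^T_{1/\eta}$. These quantities are finite, since one may move straight to a minimizer. We use the standard inequalities (Nesterov, 2004, Theorem 2.1.5)
$$\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2. \tag{2}$$
They imply $\|\nabla f\|^2\le2Lh$, and hence, for $\varepsilon>0$,
$$h(x+v)\le h(x)+\sqrt{2Lh(x)}\,\|v\|+\tfrac L2\|v\|^2\le(1+\varepsilon)h(x)+(1+\varepsilon^{-1})\tfrac L2\|v\|^2. \tag{3}$$
Assumption 1 is in force throughout. The proofs are in the appendices.

## 2 The Price of Causality

Our first result determines the price in each dimension.

**Theorem 1.** *For every $d\ge1$ and every $\kappa>0$,*
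$$\rho_d=\sqrt2 .$$
*More precisely, for each $\varepsilon>0$ there is a deterministic $(\sqrt2+\varepsilon,C)$-competitive algorithm, with $C$ polynomial in $d,\kappa,\kappa^{-1}$ and $\varepsilon^{-1}$. No randomized algorithm is $(\rho,C)$-competitive with $\rho<\sqrt2$, whatever the value of $C$.*

A continuous-time calculation, which the proofs do not rely on, explains the constant. Consider gradient flow with a linearly *increasing* learning rate, $\dot x=-(t/\lambda)\nabla f(x)$. For any curve $y$ from $x_0$, convexity and completion of a square give
$$\frac{d}{dt}\,\frac{\lambda\|x-y\|^2}{2t}\le h(y)-h(x)+\frac\lambda2\|\dot y\|^2 .$$
Optimizing over $y$ yields $\int h(x)\le\sqrt\lambda A$. Moreover $\lambda\|\dot x\|^2=-t\frac{d}{dt}h(x)$, so $\lambda\int\|\dot x\|^2\le\int h(x)$. The regret of the flow is therefore at most $(1+\frac1{2\lambda\eta})\sqrt{\lambda\eta}$ times the optimal value $A/\sqrt\eta$. The best choice is $\lambda\eta=1/2$, which gives the factor $\sqrt2$ and the dynamics
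$$\dot x=-2\eta\,t\,\nabla f(x). \tag{4}$$

Explicit gradient steps cannot follow (4), because they become unstable once $2\eta t>2/L$. Our algorithms approximate it by momentum with strong friction. In a fixed dimension, local searches of bounded total cost make the remaining loss arbitrarily small. The lower bound comes from a linear slope whose length the algorithm does not know.

## 3 Regret-Optimality of Momentum Methods

For $k>1$ and $\ell>0$, the method of Nesterov (1983), in the parametrization of Su et al. (2016), starts from $q_{-1}=q_0=x_0$ and iterates
$$s_t=q_{t-1}+\beta_t(q_{t-1}-q_{t-2}),\qquad q_t=s_t-g_t/\ell,\qquad\beta_t=\frac{(t-2)_+}{t+k-1}. \tag{5}$$
The textbook choice is $k=2$, $\ell=L$ and $g_t=\nabla f(s_t)$.

**Theorem 2.** *Let $\eta=1/L$. The textbook method satisfies $\mathcal R_T(\boldsymbol q)\le7J^T$ for every $f$, every $d$ and every $T\in\mathbb N\cup\{\infty\}$.*

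So knowing the objective in advance improves on the regret of Nesterov's iterates by at most a constant factor. This helps to explain the resemblance between regret-optimal and accelerated rates.

Theorem 2 charges the reported points $q_t$ and not the queries $s_t$. From now on we charge the queries, as the definition of causality requires. Our algorithms have the form
$$g_t=\nabla f(x_t),\qquad p_t=x_t-\frac{g_t}L,\qquad x_{t+1}=\frac{(t+1)p_t+kz_{t+1}}{t+1+k},\qquad z_0=x_0, \tag{6}$$
and differ in the update of $z_t$. Nesterov's method corresponds to $z_{t+1}=z_t-(t+k)g_t/(kL)$. We slow its start by replacing $t+k$ with $t$.

**Theorem 3.** *Run (6) with $k=3+\frac1{2\kappa}$ and $z_{t+1}=z_t-t\,g_t/(kL)$. In every dimension,*
$$\mathcal R(\boldsymbol x)\le\sqrt{2+8\kappa}\,\big(J+\tfrac12h_0\big)+h_0 .$$
*In particular $\mathcal R(\boldsymbol x)\le(\sqrt2+O(\sqrt\kappa))J$ for $\kappa\le1$, with an absolute implied constant and no additive term.*

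By Theorem 1, this method is asymptotically optimal among all causal algorithms as $\kappa\to0$.

**Remark.** Consider instead $x_{t+1}=x_t-s\nabla f(x_t)+\beta(x_t-x_{t-1})$ with fixed $s>0$ and $\beta\in[0,1)$. Take $f(x)=\mu x^2/2$ and $x_{-1}=x_0=1$. While the iterates lie in $[-2,2]$, each step has length at most $2s\mu/(1-\beta)$. Hence $x_t\ge1/2$ for $t\le(1-\beta)/(4s\mu)$, and the regret stays bounded away from zero as $\mu\to0$. On the other hand $h_0=\mu/2$, and Lemma 6 with $\gamma(r)=e^{-\sqrt\mu r}$ gives $J\le\frac12\sqrt{\mu/\eta}$. So (1) fails for all $\rho$ and $C$.

## 4 Dimension-Free Bounds

In high dimension an algorithm is also limited by the rate at which it discovers new directions. The following method is optimal with respect to this limitation. It moves $z_t$ along both the current gradient and a running average of the gradients.

> **Algorithm 1.** Parameters: $k\ge3$ and $\alpha\in(0,1]$. Run (6) with
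> $$G_t=\frac{t\,G_{t-1}+k\,g_t}{t+k},\qquad z_{t+1}=z_t-\frac{\alpha}{k^2L}\Big(k(2t+1)\,g_t+(t+3-k)\,G_t\Big),\qquad t\ge0 .$$

**Theorem 4.** *With $k=3$ and $\alpha=1$, Algorithm 1 satisfies, for every $T\in\mathbb N$ and every path $\boldsymbol y$,*
$$\sum_{t=1}^Tf(p_t)\le\sum_{t=1}^T\Big(f(y_t)+\frac{3L}2\|y_t-y_{t-1}\|^2\Big).$$
*Its queries satisfy $H(\boldsymbol x)\le V_{3L}$.*

*Conversely, let $\lambda<3L$ and $C\ge0$. In all sufficiently high dimensions, no causal algorithm satisfies $\mathbb E H(\boldsymbol x)\le V_\lambda+Ch_0$ for all $f$. This remains true if $f_\star$ is known, and if each $x_t$ in $H(\boldsymbol x)$ is replaced by any point computed from the first $t+1$ oracle answers.*

Thus a first-order method can keep its total error below the clairvoyant value $J$, in all dimensions, if and only if $\kappa\le1/3$. Accounting for the movement of Algorithm 1 as well gives our last result.

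**Theorem 5.** *For every $\kappa>0$,*
$$\max\{2,\,1+3\kappa\}\le\rho_\infty^2\le2+3\kappa+\min\{2\kappa^2,\,0.3\}.$$
*The upper bound is obtained from Algorithm 1 with $k=3+1/\kappa$ and $\alpha\uparrow1$. The lower bound holds even if $f_\star$ is known.*

In particular $\rho_\infty\to\sqrt2$ as $\kappa\to0$, and $\rho_\infty=\sqrt{3\kappa}+O(\kappa^{-1/2})$ as $\kappa\to\infty$. The proof shows that the velocity of Algorithm 1 is asymptotically a sum of two momentum terms, with frictions $(k-1)/t$ and $(k+1)/t$. Combining several momentum terms was proposed for other reasons by Lucas et al. (2019).

| Algorithm | Guarantee | Optimality | Reference |
|---|---|---|---|
| Momentum with local search | ratio $\sqrt2+\varepsilon$ on $\mathbb R^d$ | exact for all $d,\kappa$ | Thm. 1 |
| Textbook Nesterov, $\kappa=1$ | $\mathcal R_T\le7J^T$ | up to a constant | Thm. 2 |
| Tuned Nesterov | ratio $\sqrt{2+8\kappa}$ | exact as $\kappa\to0$ | Thm. 3 |
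| Algorithm 1, $k=3$ | $H\le V_{3L}$ | exact | Thm. 4 |
| Algorithm 1, $k=3+1/\kappa$ | ratio about $\sqrt{2+3\kappa}$ | exact as $\kappa\to0$ and as $\kappa\to\infty$ | Thm. 5 |

*Table 1: Summary of the guarantees. All rows but the first are uniform in the dimension.*

## 5 Discussion

For smooth convex objectives and quadratic penalties, the clairvoyant optimum is a realistic benchmark. One algorithm comes within a factor arbitrarily close to $\sqrt2$ of it on every objective, in the sense of (1), and no algorithm does better.

We have not determined $\rho_\infty$ exactly at a fixed $\kappa>0$. The algorithm of Theorem 1 uses cutting planes and is mainly of theoretical interest, whereas the others need one gradient and $O(d)$ operations per step. Non-quadratic penalties and noisy gradients remain open.

## Appendix A. Auxiliary Results

Replacing $(f,\eta,\lambda)$ by $(cf,\eta/c,c\lambda)$ multiplies $\mathcal R$, $J$, $V_\lambda$ and $h_0$ by $c$. We use this freely to normalize one parameter.

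### A.1 Comparators

**Lemma 6 (Time change).** *For $\lambda>0$ we have $\sqrt\lambda A-h_0/2\le V_\lambda\le\sqrt\lambda A$. Consequently*
$$V_\lambda\le\sqrt{\lambda\eta}\,(J+h_0/2). \tag{7}$$
*Moreover $h_0\le(\sqrt\kappa+\kappa)J$.*

*Proof.* The substitution $s\mapsto s/\sqrt\lambda$ shows that $\inf_\gamma\int(h(\gamma)+\frac\lambda2\|\dot\gamma\|^2)=\sqrt\lambda A$. By convexity, the linear interpolation of a path $\boldsymbol y$ costs at most $h_0/2+H(\boldsymbol y)+\lambda M(\boldsymbol y)$. This gives the lower bound.

Given a curve $\gamma$, put $y_t=\gamma(t-U)$ for $t\ge1$, with $U$ uniform on $[0,1]$. Then $\mathbb EH(\boldsymbol y)=\int h(\gamma)$, and $M(\boldsymbol y)\le\frac12\int\|\dot\gamma\|^2$ by Cauchy–Schwarz. This gives the upper bound. Applying the two bounds at $\lambda$ and at $1/\eta$ yields (7).

Finally, the first inequality in (3) and the AM–GM inequality give
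$$h(y_{t-1})-h(y_t)\le(\sqrt\kappa+\kappa)\Big(h(y_t)+\tfrac1{2\eta}\|y_t-y_{t-1}\|^2\Big).$$
Sum this along any path of finite regret, on which $h(y_t)\to0$. ∎

**Lemma 7 (Tracking).** *Let $c_0=0$ and $c_t\ge c_{t-1}+1/\lambda$. Let $w_0=x_0$ and $w_t=w_{t-1}-c_t\xi_t$ for arbitrary vectors $\xi_t$. Then every path $\boldsymbol y$ satisfies*
$$\sum_{t=1}^T\Big(\langle\xi_t,w_{t-1}-y_t\rangle-\frac{c_t}2\|\xi_t\|^2\Big)\le\lambda M_T(\boldsymbol y).$$

*Proof.* The summand equals $(\|w_{t-1}-y_t\|^2-\|w_t-y_t\|^2)/(2c_t)$. By Cauchy–Schwarz,
$$\frac{\|w_{t-1}-y_t\|^2}{c_t}\le\frac{\|w_{t-1}-y_{t-1}\|^2}{c_{t-1}}+\lambda\|y_t-y_{t-1}\|^2,$$
where the first term on the right is read as $0$ for $t=1$. The sum telescopes. ∎

### A.2 Descent Lemmas

**Lemma 8.** *Suppose that the vectors $g_t$ in (5) satisfy, for some $\tau\ge0$ and all $y$,*
$$h(y)\ge h(q_t)+\langle g_t,y-s_t\rangle+(\tfrac12+\tau)\|g_t\|^2/\ell. \tag{8}$$
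*Then for every $T\in\mathbb N\cup\{\infty\}$,*
$$H_T(\boldsymbol q)\le\frac k{k-1}V^T_{k\ell},\qquad\ell M_T(\boldsymbol q)\le\frac{H_T(\boldsymbol q)}{2k+1}+h_0,\qquad\tau\sum_{t\ge1}\|g_t\|^2\le\ell h_0 .$$

*Proof.* We may take $\ell=1$ and $T<\infty$. Put $w_t=q_t+\frac{t-1}k(q_t-q_{t-1})$, so that $w_0=x_0$, and put $c_t=(t+k-1)/k$ for $t\ge1$. By (5),
$$(t+k-1)s_t=(t-1)q_{t-1}+kw_{t-1},\qquad w_t=w_{t-1}-c_tg_t .$$
Add $t-1$ times (8) at $q_{t-1}$ to $k$ times (8) at $y_t$:
$$(t+k-1)h(q_t)-(t-1)h(q_{t-1})\le kh(y_t)+k\Big(\langle g_t,w_{t-1}-y_t\rangle-\frac{c_t}2\|g_t\|^2\Big).$$
Summing and applying Lemma 7 with $\lambda=k$ gives the first bound.

Let $\delta_t=\frac12\|q_t-q_{t-1}\|^2$. Inequality (8) at $q_{t-1}$ reads
$$h(q_t)+\delta_t+\tau\|g_t\|^2\le h(q_{t-1})+\beta_t^2\delta_{t-1}.$$
Since $\beta_t\le1$ and $\delta_0=0$, summing gives the third bound. For the second, multiply by $t+2k$ before summing. We have $(t+2k)\beta_t^2\le(t-2)_+$, because $(t+2k)(t-2)\le(t+k-1)^2$. Each $\delta_t$ is therefore left with a coefficient of at least $2k+1$, while the terms in $h$ contribute at most $(2k+1)h_0+H_T(\boldsymbol q)$. ∎

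For the iteration (6) with $L=1$, write
$$h_t=h(x_t),\qquad u_t=h_t-\tfrac12\|g_t\|^2,\qquad v_t=x_t-p_{t-1}.$$
The undefined quantities $u_{-1}$ and $v_0$ occur only with the factor $t=0$.

**Lemma 9.** *For $t\ge0$ we have $0\le h(p_t)\le u_t$ and*
$$tv_t=k(z_t-x_t),\qquad x_{t+1}-x_t=v_{t+1}-g_t, \tag{9}$$
$$(t+1)u_t-tu_{t-1}\le h_t+t\langle g_t,v_t\rangle-(t+\tfrac12)\|g_t\|^2. \tag{10}$$

*Proof.* The first claim follows from the upper bound in (2), and (9) restates (6). The lower bound in (2) at $(x,y)=(x_t,x_{t-1})$ rearranges to $u_t-u_{t-1}\le\langle g_t,v_t\rangle-\|g_t\|^2$. Multiply by $t$ and add $u_t=h_t-\frac12\|g_t\|^2$. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 1: Upper Bound

We first show that $O(d\log K)$ nearby queries produce a valid step $K$ times longer than a gradient step.

**Lemma 10.** *Let $K\ge1$, $\ell=L/K$ and $m=\lceil22d\log(2K)\rceil$. Given $s$ and $\nabla f(s)$, one can use $m$ queries within distance $\|\nabla f(s)\|/\ell$ of $s$ to find a vector $g$ such that $\|\nabla f(s)\|\le3K\|g\|$ and (8) holds for $s$, $g$ and $q=s-g/\ell$, with $\tau=1/4$.*

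*Proof.* Normalize $\ell=1$ and let $r=\|\nabla f(s)\|$. If $r=0$, take $g=0$. Otherwise let $\Phi=f+\frac12\|\cdot-s\|^2$. This function is $1$-strongly convex and $2K$-smooth. Its minimizer lies in the ball of radius $r$ about $s$, and its oscillation on that ball is at most $4Kr^2$.

For a convex function on a convex body in $\mathbb R^d$, the best of the first $m$ queries of the center-of-gravity method has error at most $(1-1/e)^{m/d}$ times the oscillation, and all queries lie in the body (Bubeck, 2015, Theorem 2.1). Here $(1-1/e)^{m/d}\le(2K)^{-10}$. We thus obtain a queried point $\hat y$ for which $\zeta=\nabla\Phi(\hat y)$ satisfies $\|\zeta\|^2\le16K^2r^2(2K)^{-10}$. In particular $\|\zeta\|\le r/(8K^2)$.

Take $g=\nabla f(\hat y)$, so that $\hat y-q=\zeta$. Then
$$r\le\|g\|+K\|\hat y-s\|\le2K\|g\|+K\|\zeta\|\le2K\|g\|+r/8 .$$
Hence $r\le3K\|g\|$ and $\frac K2\|\zeta\|^2\le\frac14\|g\|^2$. For every $y$, by (2),
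$$f(y)\ge f(\hat y)+\langle g,y-\hat y\rangle\ge f(q)+\langle g,y-q\rangle-\tfrac K2\|\zeta\|^2\ge f(q)+\langle g,y-s\rangle+\tfrac34\|g\|^2.\qquad∎$$

Fix $\varepsilon\in(0,1)$, and set $n=\lceil m/\varepsilon\rceil$ and $k=K/(2n^2\kappa)$. Thus $k\ell\eta=1/(2n^2)$. Since $n$ grows only logarithmically in $K$, we can choose $K$, polynomial in $d,\kappa,\varepsilon^{-1}$, such that $k\ge1+1/\varepsilon$.

The algorithm simulates (5) in blocks of $m+n$ steps. Block $t\ge1$ starts at $s_t$, where $s_1=x_0$. The algorithm visits the $m$ query points of Lemma 10, which determine $g_t$, $q_t$ and $s_{t+1}$. It then walks to $s_{t+1}$ in $n$ equal steps. This algorithm is causal.

Compare it with the sequence $\bar{\boldsymbol x}$ that starts at $q_1$ and, in block $t$, waits $m$ steps at $q_t$ and then walks to $q_{t+1}$ in $n$ equal steps. By convexity $H(\bar{\boldsymbol x})\le(m+n)H(\boldsymbol q)$, and clearly $M(\bar{\boldsymbol x})\le M(\boldsymbol q)/n$. Lemma 8 and (7) give
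$$\mathcal R(\bar{\boldsymbol x})\le(1+\varepsilon)nH(\boldsymbol q)+\frac1{n\eta\ell}\Big(\frac{H(\boldsymbol q)}{2k}+h_0\Big)=(2+\varepsilon)nH(\boldsymbol q)+2knh_0,$$
$$H(\boldsymbol q)\le\frac{1+\varepsilon}{\sqrt2\,n}\Big(J+\frac{h_0}2\Big).$$

Throughout block $t$, including its endpoints, $\boldsymbol x$ and $\bar{\boldsymbol x}$ differ by at most $r_t=4K(\|g_t\|+\|g_{t+1}\|)/\ell$. The last bound of Lemma 8 gives $\sum_tr_t^2\le256K^3h_0/L$. We apply (3) to the errors, and $\|a+b\|^2\le(1+\varepsilon)\|a\|^2+(1+\varepsilon^{-1})\|b\|^2$ to the increments. This yields
$$\mathcal R(\boldsymbol x)\le(1+\varepsilon)\mathcal R(\bar{\boldsymbol x})+(1+\varepsilon^{-1})(m+n)\Big(\frac L2+\frac2\eta\Big)\sum_tr_t^2\le(1+\varepsilon)^3\sqrt2\,J+Ch_0,$$
with $C$ polynomial in $d,\kappa,\kappa^{-1},\varepsilon^{-1}$. Rescaling $\varepsilon$ finishes the proof. ∎

### B.2 Proof of Theorem 1: Lower Bound

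Normalize $\eta=1$ and take $x_0=0$. Our objectives depend only on the first coordinate. Moving the other coordinates only adds cost, so we keep track of the first alone. For $\theta\ge1$ define $f_\theta$ by $f_\theta(0)=0$ and
$$f_\theta'(x)=-1\quad(x\le\theta),\qquad f_\theta'(x)=-(1-L(x-\theta))_+\quad(x>\theta).$$
Then $(\theta-x)_+\le h(x)\le(\theta+1/L-x)_+$. The curve solving $\dot\gamma=\sqrt{2(\theta+1/L-\gamma)}$ and Lemma 6 give
$$J\le\tfrac{2\sqrt2}3(\theta+1/L)^{3/2},\qquad h_0\le\theta+1/L. \tag{11}$$

Consider a $(\rho,C)$-competitive algorithm, and let $(\xi_t)$ be its path when the oracle answers according to the function $-x$. Its path on $f_\theta$ agrees with $\xi$ up to and including the first time that $\xi_t\ge\theta$. Its expected regret is finite for every integer $\theta$, so $\sup_t\xi_t=\infty$ almost surely.

For $r>0$ let $t(r)$ be the first $t$ with $\xi_t\ge r$, and let $D(r)=\xi_{t(r)}-\xi_{t(r)-1}>0$. The set $\{r\in(0,\theta]:t(r)=t\}$ lies in $(\xi_{t-1},\xi_t]$, and on it $\theta-r\le h(\xi_{t-1})$. Hence, on $f_\theta$,
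$$\mathcal R(\boldsymbol x)+h_0\ge\int_0^\theta\Big(\frac{\theta-r}{D(r)}+\frac{D(r)}2\Big)dr .$$
Integrate this against $\theta^{-5/2}d\theta$ over $[1,S]$. Since $D$ does not depend on $\theta$, the result is at least
$$\int_1^S\Big(\frac{a(r)}{D(r)}+\frac{b(r)D(r)}2\Big)dr\ge\int_1^S\sqrt{2a(r)b(r)}\,dr,$$
where $a(r)=\int_r^S(\theta-r)\theta^{-5/2}d\theta$ and $b(r)=\int_r^S\theta^{-5/2}d\theta$.

The quantity $r\sqrt{2a(r)b(r)}$ depends only on $S/r$, and it increases to $\sqrt{2\cdot\frac43\cdot\frac23}=\frac43$ as $S/r\to\infty$. The last integral is therefore $(\frac43-o(1))\log S$. Taking expectations and using (1) and (11), we get
$$\big(\tfrac43-o(1)\big)\log S\le\rho\,\tfrac{2\sqrt2}3\log S+O(1).$$
Letting $S\to\infty$ gives $\rho\ge\sqrt2$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 2

By (2), inequality (8) holds with $\ell=L$ and $\tau=0$. Lemma 8 gives $H_T(\boldsymbol q)\le2V_{2L}^T\le4J^T$ and $LM_T(\boldsymbol q)\le\frac45J^T+h_0$. For $T\ge1$, applying (3) with $\varepsilon=1$ to the first step of any path gives $h_0\le2J^T$. Thus $\mathcal R_T(\boldsymbol q)\le6.8\,J^T$. ∎

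### C.2 Proof of Theorem 3

Normalize $L=1$, so that $\eta=\kappa$.

*Total error.* Add the convexity inequality $kh_t\le kh(y_t)+k\langle g_t,x_t-y_t\rangle$ to (10), and use (9):
$$(k-1)h_t+(t+1)u_t-tu_{t-1}\le kh(y_t)+k\Big(\langle g_t,z_t-y_t\rangle-\frac t{2k}\|g_t\|^2\Big).$$
Sum over $t\ge1$. Since $z_1=x_0$, Lemma 7 applies with $w_t=z_{t+1}$, $c_t=t/k$ and $\lambda=k$. We obtain $(k-1)H(\boldsymbol x)\le h_0+kV_k$, that is,
$$H(\boldsymbol x)+h_0\le\frac k{k-1}(V_k+h_0).$$

*Movement.* Let $n=t+1$ and $\Delta=x_{t+1}-x_t$. Inequality (10) can be written as
$$nu_t-tu_{t-1}\le h_t+\tfrac t2\|v_t\|^2-\tfrac12\big(t\|v_t-g_t\|^2+n\|g_t\|^2\big).$$
Taking differences in (9) gives $t(v_t-g_t)=nv_{t+1}+k\Delta$. Since $v_{t+1}=\Delta+g_t$,
$$\begin{aligned}t\|v_t-g_t\|^2+n\|g_t\|^2&\ge\tfrac1n\|nv_{t+1}+k\Delta\|^2+n\|g_t\|^2\\&=n\|v_{t+1}\|^2+2k\|\Delta\|^2+\tfrac1n\|ng_t+k\Delta\|^2 .\end{aligned}$$
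Hence $E_t=t(u_{t-1}+\frac12\|v_t\|^2)\ge0$ satisfies $E_{t+1}-E_t\le h_t-k\|\Delta\|^2$ for $t\ge0$. As $E_0=0$, summing gives $2kM(\boldsymbol x)\le H(\boldsymbol x)+h_0$.

*Conclusion.* The two bounds give $\mathcal R(\boldsymbol x)+h_0\le\vartheta(V_k+h_0)$, where
$$\vartheta=\frac k{k-1}\Big(1+\frac1{2k\kappa}\Big)=\frac{2+6\kappa}{1+4\kappa}\le2 .$$
By the AM–GM inequality,
$$\vartheta^2k\kappa=\frac{2(1+3\kappa)^2(1+6\kappa)}{(1+4\kappa)^2}\le2(1+4\kappa).$$
The first claim now follows from (7), and the second from $h_0\le(\sqrt\kappa+\kappa)J$. ∎

## Appendix D. Proofs for Section 4

Throughout this appendix $L=1$ and $\eta=\kappa$.

### D.1 Upper Bound in Theorem 4

The upper bound is the case $k=3$, $\alpha=1$ of the next lemma.

**Lemma 11.** *Let $\lambda=\frac{k^2}{\alpha(2k-3)}$. Algorithm 1 satisfies $\sum_{t=1}^Th(p_t)\le V_\lambda^T$ for all $T$, and $H(\boldsymbol x)\le V_\lambda$.*

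*Proof.* Put $\nu=\alpha/k^2$, so that $1/\lambda=(2k-3)\nu$. Let $w_0=x_0$ and $w_t=w_{t-1}-(t/\lambda)G_t$. Induction, using $tG_{t-1}=(t+k)G_t-kg_t$, shows that
$$z_t=w_{t-1}-\nu\,t(2t+1)\,G_{t-1}\qquad(t\ge1). \tag{12}$$
Define affine functions $\psi_t$ for $t\ge0$ by
$$(t+k)\psi_t(y)=t\,\psi_{t-1}(y)+k\big(h_t+\langle g_t,y-x_t\rangle\big).$$
Each $\psi_t$ lies below $h$ and has gradient $G_t$. For $t\ge1$ set
$$m_t=\psi_t(w_{t-1})-\frac t{2\lambda}\|G_t\|^2=\psi_t(w_t)+\frac t{2\lambda}\|G_t\|^2 .$$
Since $\psi_t(w_{t-1})\le h(y_t)+\langle G_t,w_{t-1}-y_t\rangle$, Lemma 7 gives
$$\sum_{t=1}^Tm_t\le V_\lambda^T. \tag{13}$$

It remains to compare $h_t$ with $m_t$. We use the potential
$$Y_t=(t+1)\big(\psi_t(w_t)-u_t\big)-\nu(t+1)^2(t+\tfrac32)\|G_t\|^2,$$
for which $Y_0=\frac12(1-3\nu)\|g_0\|^2\ge0$. Let $B_t=\frac12(2k-3)\,t(2t+k+1)$. The definitions give
$$\begin{aligned}(k-1)m_t+(t+1)\psi_t(w_t)&=(t+k)\psi_t(w_{t-1})-\nu B_t\|G_t\|^2\\&=t\psi_{t-1}(w_{t-1})+kh_t+k\langle g_t,w_{t-1}-x_t\rangle-\nu B_t\|G_t\|^2 .\end{aligned}$$
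Put $B_t'=B_t+(t+1)^2(t+\frac32)$. Using (9) and (10), and then (12) and $\nu k^2\le1$, we obtain
$$\begin{aligned}&(k-1)(m_t-h_t)+Y_t-Y_{t-1}\\
&\quad\ge(t+\tfrac12)\|g_t\|^2+k\langle g_t,w_{t-1}-z_t\rangle+\nu t^2(t+\tfrac12)\|G_{t-1}\|^2-\nu B_t'\|G_t\|^2\\
&\quad\ge\nu(t+\tfrac12)\|kg_t+tG_{t-1}\|^2-\nu B_t'\|G_t\|^2\\
&\quad=\nu\big((t+\tfrac12)(t+k)^2-B_t'\big)\|G_t\|^2\\
&\quad=\tfrac\nu2\big((3k-5)t+k^2-3\big)\|G_t\|^2\ \ge\ 0 .\end{aligned}$$
Sum over $t$ and use $Y_T\le(T+1)(m_T-u_T)$:
$$(k-1)\sum_{t=1}^T(m_t-h_t)+(T+1)(m_T-u_T)\ge0. \tag{14}$$

Let $I_T=\sum_{t=1}^T(m_t-u_t)$. Since $u_t\le h_t$, (14) gives $(T+k)I_T\ge(T+1)I_{T-1}$. As $I_0=0$, every $I_T$ is nonnegative. Together with $h(p_t)\le u_t$ and (13), this proves the first claim.

By (13), the partial sums of $m_t$ are at most $V_\lambda<\infty$, so $\liminf_T(T+1)m_T\le0$. By (13) and (14), $H_T(\boldsymbol x)\le V_\lambda+(T+1)m_T/(k-1)$. Taking the lower limit proves the second claim. ∎

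### D.2 Upper Bound in Theorem 5

**Lemma 12.** *Let $\alpha<1$ and $c=\frac12\big(\frac1{2k-3}+\frac3{2k+1}\big)$. Algorithm 1 satisfies $M(\boldsymbol x)\le cH(\boldsymbol x)+Ch_0$, where $C$ depends only on $k$ and $\alpha$.*

*Proof.* All implied constants depend only on $k$ and $\alpha$. For $t\ge1$ split the velocity as $v_t=a_t+b_t$, with $a_t=-\frac{\alpha t}{2k}G_{t-1}$. The definition of $G_t$, and differences of (9), give
$$a_{t+1}=\frac{t+1}{t+k}\Big(a_t-\frac\alpha2g_t\Big),$$
$$(t+k+1)v_{t+1}=tv_t+\big(k-\alpha(2t+1)\big)g_t+\frac{2(t+3-k)}{t+1}a_{t+1}.$$
Expanding in powers of $1/t$ and subtracting, we find
$$a_{t+1}=\Big(1-\frac{k-1}t\Big)a_t-\frac\alpha2g_t+O(r_t),\qquad b_{t+1}=\Big(1-\frac{k+1}t\Big)b_t-\frac{3\alpha}2g_t+O(r_t),$$
where $r_t=(\|a_t\|+\|b_t\|)/t^2+\|g_t\|/t$. Define
$$W_t=\frac1\alpha\Big(\|a_t\|^2+\frac13\|b_t\|^2\Big),\qquad Q_t=(2k-3)\|a_t\|^2+\frac{2k+1}3\|b_t\|^2 .$$
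By Cauchy–Schwarz, $\|v_t\|^2\le2cQ_t$. Squaring the two recursions gives
$$(t+1)W_{t+1}-tW_t=-\frac{Q_t}\alpha-t\langle g_t,v_t\rangle+\alpha t\|g_t\|^2+O\Big(\frac{Q_t}t+\sqrt{Q_t}\,\|g_t\|+\|g_t\|^2\Big).$$
The error term is $O(t^{-1/2})(Q_t+t\|g_t\|^2)$.

Put $\delta=(1-\alpha)/2$, so that $1/\alpha\ge1+2\delta$, and let $E_t=t(u_{t-1}+W_t)\ge0$. Adding (10) shows that, for some $t_0=t_0(k,\alpha)$,
$$E_{t+1}-E_t\le h_t-(1+\delta)Q_t-\delta t\|g_t\|^2\qquad(t\ge t_0).$$
On the other hand, by (9),
$$\tfrac12\|x_t-x_{t-1}\|^2\le c(1+\delta)Q_t+\tfrac12(1+\delta^{-1})\|g_{t-1}\|^2 .$$
Enlarge $t_0$ so that $c\delta t_0\ge\frac12(1+\delta^{-1})$. Summing then gives
$$M(\boldsymbol x)\le cH(\boldsymbol x)+cE_{t_0}+M_{t_0}(\boldsymbol x).$$

Each $x_t-x_0$ is a fixed linear combination of $g_0,\dots,g_{t-1}$, and $\|g_t\|\le\|g_0\|+\|x_t-x_0\|$. By induction, $x_t-x_0$ and $g_t$ are $O(\|g_0\|)$ for $t\le t_0$. By (3) and $\|g_0\|^2\le2h_0$, both $E_{t_0}$ and $M_{t_0}(\boldsymbol x)$ are therefore $O(h_0)$. ∎

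Lemmas 11 and 12 and (7) show that Algorithm 1 is $((1+c/\kappa)\sqrt{\lambda\kappa},\,C)$-competitive with $C$ independent of $d$. Take $k=3+1/\kappa$. Then
$$c=\frac{1+\epsilon}k,\qquad\text{where}\quad\epsilon=\frac3{(2k-3)(2k+1)}=\frac{3\kappa^2}{(2+3\kappa)(2+7\kappa)}\le\min\Big\{\frac17,\frac{3\kappa^2}4\Big\}.$$
Letting $\alpha\uparrow1$ gives
$$\rho_\infty^2\le\Big(1+\frac{1+\epsilon}{1+3\kappa}\Big)^2\frac{(1+3\kappa)^2}{2+3\kappa}=\frac{(2+3\kappa+\epsilon)^2}{2+3\kappa}\le2+3\kappa+\frac{29}{14}\epsilon,$$
which implies the stated bound. ∎

### D.3 Lower Bounds in Theorems 4 and 5

Fix $\sigma\in(0,1)$ and a large integer $N$, and take $x_0=0$. Let $e_1,\dots,e_N$ be a uniformly random orthonormal family in $\mathbb R^d$, independent of the seed. Put
$$b_j=\frac1j,\qquad a_j=\frac\sigma{\sqrt{j(j+1)}},\qquad x^\star=\sum_{j=1}^N\frac{b_j}{a_j}e_j,\qquad B=\|x^\star\| .$$
Note that $a_j^2=\sigma^2(b_j-b_{j+1})$ and that $B$ is not random. Define the *pieces*
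$$P_0(z)=2(\|z\|-B)_+,\qquad P_j(z)=b_j-a_j\langle e_j,z\rangle\quad(1\le j\le N),$$
and let
$$F_i=\max_{0\le j\le i}P_j,\qquad f_i(x)=\min_z\big\{F_i(z)+\tfrac12\|z-x\|^2\big\}.$$
Each Moreau envelope $f_i$ is convex and $1$-smooth, with $0\le f_i\le F_i$ and $f_i(x^\star)=0$. The objective is $f=f_N$. It has $f_\star=0$ and $h_0\le1$, so revealing $f_\star$ gives no information. Asymptotic notation below refers to $N\to\infty$.

The clairvoyant path can begin to move in each direction $e_j$ before that direction affects the objective.

**Lemma 13.** $A\le\dfrac{\log N}{\sqrt3\,\sigma}+O(1)$.

*Proof.* Let $c=1/(2\sqrt3\sigma)$. Define $\gamma$ on $[0,2cN]$, in the span of the $e_j$, by
$$a_j\langle e_j,\gamma(s)\rangle=\begin{cases}s\,b_j^2/(4c),&s\le2cj,\\ b_j-c/s,&s\ge2cj.\end{cases}$$
Then $\|\gamma\|\le B$, and $P_j(\gamma(s))\le\min\{1,c/s\}$ for $j\ge1$ by the AM–GM inequality. Hence $\int_0^{2cN}h(\gamma)\le c\log N+O(1)$. Also
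$$\frac12\int_0^{2cN}\|\dot\gamma\|^2\le\frac12\sum_{j=1}^N\frac{b_j^3}{c\,a_j^2}\Big(\frac18+\frac1{24}\Big)=\frac{\log N}{12c\sigma^2}+O(1)=c\log N+O(1).$$
At the endpoint, $F_N=1/(2N)$ and the squared distance to $x^\star$ is $O(N)$. Moving straight to $x^\star$ in time $N$ therefore costs $O(1)$. ∎

A causal algorithm, in contrast, learns $e_i$ only after making progress in all earlier directions. Let $z(x)$ be the minimizer in the definition of $f_N(x)$. Call piece $j$ *active at $x$* if $P_j(z(x))=F_N(z(x))$. Let $T_i\in\{0,1,\dots,\infty\}$ be the first time at which some piece $j\ge i$ is active at $x_t$.

**Lemma 14.** *Fix an integer $\bar T\ge N$, and let $d$ be large enough in terms of $\sigma,N,\bar T$. For every causal algorithm, with probability at least $1-1/N$, the following hold for all $1\le i\le N$.*

1. *If $t\le\min\{T_i,\bar T\}$, then $h(x_t)\ge b_{i+1}$.*
2. *If $T_i\le\bar T$ and $1\le j<i$, then $T_j<T_i$ and $a_j\langle e_j,x_{T_i}-x_{T_j}\rangle\ge b_{j+1}-b_i$.*

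*Proof.* The optimality condition $x-z\in\partial F_N(z)$ for $z=z(x)$ gives
$$(1+\mu)z=x+\sum_{j=1}^N\pi_ja_je_j\qquad\text{for some }\mu\ge0,\ \pi_j\in[0,1]. \tag{15}$$
Since $F_N$ is $2$-Lipschitz, $\|z-x\|\le2$. If $\|x\|>B':=2B+3$, then $P_0(z)>1+\|z\|\ge P_j(z)$ for all $j\ge1$. In that case only piece $0$ is active and $h(x)>1$.

Let $\delta=(1-\sigma^2)/(3N(N+1))$, so that $b_j-a_j^2\ge b_{j+1}+3\delta$ for $j\le N$. Suppose that $\|x\|\le B'$ and $|\langle e_j,x\rangle|\le\delta$ for all $j\ge i$. By (15), $-\delta\le\langle e_j,z\rangle\le a_j+\delta$ for these $j$, and so
$$b_{j+1}+2\delta\le P_j(z)\le b_j+\delta\qquad(j\ge i).$$
Consequently $h(x)\ge P_i(z)\ge b_{i+1}$, and no piece beyond $i$ is active.

If in addition piece $i$ is active, then for $1\le j<i$ we have $P_j(z)\le b_i+\delta$. This means $a_j\langle e_j,z\rangle\ge b_j-b_i-\delta>0$, and (15) gives
$$a_j\langle e_j,x\rangle\ge a_j\langle e_j,z\rangle-a_j^2\ge b_{j+1}-b_i+2\delta .$$
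Since $\|x_{T_j}\|\le B'$ whenever $T_j$ is finite, both claims therefore hold on the event that
$$|\langle e_j,x_t\rangle|\le\delta\quad\text{whenever}\quad i\le j,\quad t\le\min\{T_i,\bar T\},\quad\|x_t\|\le B'. \tag{16}$$

To bound the probability of (16), let $\boldsymbol x^{(i)}$ be the run on $f_{i-1}$ with the same seed. For $t<T_i$, the functions $F_N$ and $F_{i-1}$ agree near $z(x_t)$. By convexity they have the same proximal point at $x_t$, so $f_N$ and $f_{i-1}$ have the same value and gradient there. By induction, $x_t=x_t^{(i)}$ for all $t\le T_i$.

The run $\boldsymbol x^{(i)}$ is determined by the seed and $e_1,\dots,e_{i-1}$. Given these, each $e_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension greater than $d-N$. By Chebyshev's inequality and a union bound, (16) fails with probability at most
$$\frac{N^2(\bar T+1)B'^2}{\delta^2(d-N)},$$
which is at most $1/N$ for large $d$. ∎

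**Proof of the lower bound in Theorem 4.** Take $\bar T=N$. On the event of Lemma 14 we have $T_{t+1}\ge t$ for $t<N$. Hence every causal algorithm satisfies
$$\mathbb Eh(x_t)\ge\frac{1-1/N}{t+2}\qquad(t<N), \tag{17}$$
and so $\mathbb EH(\boldsymbol x)\ge(1-o(1))\log N$. A point computed from the first $t+1$ oracle answers is the iterate $x_{t+1}$ of another causal algorithm. By (17) its expected error is at least $(1-1/N)/(t+3)$ for $t<N-1$, so the same bound holds for the total error of such points.

By Lemmas 6 and 13, $V_\lambda\le\sigma^{-1}\sqrt{\lambda/3}\,\log N+O(1)$. If $\lambda<3$, choose $\sigma>\sqrt{\lambda/3}$ and then $N$ large. The proposed guarantee fails on average over $e_1,\dots,e_N$, and hence for some objective. ∎

**Proof of the lower bound in Theorem 5.** Fix $\beta\in(0,1]$. Work on the event of Lemma 14, and suppose first that $T_N\le\bar T$. For $2\le i\le N$ let $n_i=T_i-T_{i-1}\ge1$ and $D_i=x_{T_i}-x_{T_{i-1}}$. By the first claim of the lemma, Cauchy–Schwarz and the AM–GM inequality,
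$$\mathcal R(\boldsymbol x)\ge\sum_{i=2}^N\Big(n_ib_{i+1}+\frac{\|D_i\|^2}{2\kappa n_i}\Big)\ge(1-\beta)\sum_{i=2}^Nb_{i+1}+\sqrt{\frac{2\beta}\kappa}\,\sum_{i=2}^N\sqrt{b_{i+1}}\,\|D_i\| .$$

Let $S_i=\|\sum_{j<i}e_j/a_j\|^2=(i^3-i)/(3\sigma^2)$. Put $\omega_i=\sqrt{b_{i+1}/S_i}$ for $2\le i\le N$, and $\omega_{N+1}=0$. These weights decrease. Cauchy–Schwarz, summation by parts and the second claim of the lemma give
$$\begin{aligned}\sum_{i=2}^N\sqrt{b_{i+1}}\,\|D_i\|&\ge\sum_{1\le j<i\le N}\frac{\omega_i}{a_j}\langle e_j,D_i\rangle=\sum_{1\le j<i\le N}\frac{\omega_i-\omega_{i+1}}{a_j}\langle e_j,x_{T_i}-x_{T_j}\rangle\\
&\ge\sum_{1\le j<i\le N}\frac{\omega_i-\omega_{i+1}}{a_j^2}(b_{j+1}-b_i)=\sum_{i=3}^N\omega_iS_{i-1}(b_{i-1}-b_i).\end{aligned}$$
The $i$-th term of the last sum is asymptotic to $1/(\sqrt3\,\sigma i)$. Thus $\mathcal R(\boldsymbol x)\ge\Lambda_N$ for a deterministic quantity
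$$\Lambda_N=\Big(1-\beta+\frac1\sigma\sqrt{\frac{2\beta}{3\kappa}}-o(1)\Big)\log N$$
that does not depend on $\bar T$ or $d$.

If instead $T_N>\bar T$, then $\mathcal R(\boldsymbol x)\ge\bar Tb_{N+1}$, and we choose $\bar T$ so that this is at least $\Lambda_N$. In all sufficiently high dimensions, every causal algorithm therefore has $\mathbb E\mathcal R(\boldsymbol x)\ge(1-1/N)\Lambda_N$.

By Lemmas 6 and 13, $J\le\log N/(\sigma\sqrt{3\kappa})+O(1)$, and $h_0\le1$. Suppose that (1) can be achieved with the same $\rho$ and $C$ in all dimensions. Letting $N\to\infty$ and then $\sigma\uparrow1$ gives
$$\rho\ge(1-\beta)\sqrt{3\kappa}+\sqrt{2\beta}.$$
The choice $\beta=1$ gives $\rho^2\ge2$, which suffices for $\kappa\le1/3$. For $\kappa>1/3$, the choice $\beta=1/(6\kappa)$ gives $\rho\ge\sqrt{3\kappa}+1/(2\sqrt{3\kappa})$, and hence $\rho^2>1+3\kappa$. ∎
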